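# The least work cost of classical transduction with finitely many causal states is computable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A machine that transforms a pattern one symbol at a time pays a Landauer cost that depends on how its memory is organized. We minimize this cost over all classical memories, for every ergodic task whose joint input–output pattern has finitely many causal states. The inputs may be correlated and may react to earlier outputs. We prove that finite machines performing such a task exactly can approach the least cost of any memory, finite or infinite. This cost is a limit of explicit convex programs. When the task has rational probabilities, the cost can be computed to any precision, together with a nearly optimal machine. For independent, identically distributed inputs that are left on the tape, we characterize when the entropy-rate bound of the second law is tight, and show that this is decidable for rational tasks. Causal states cannot be replaced by hidden states: some binary tasks with finitely many hidden states are free for a countable memory, yet cost every finite memory almost $k_BT\ln2$ per symbol.

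## I. Introduction

Landauer's principle [1] prices a physical operation by the entropy it removes. For a machine that acts on a stream of data, the input–output behaviour does not fix this price. The machine carries a memory from one step to the next, many different memories support the same behaviour, and they cost different amounts to update [2–4]. To find the thermodynamic cost of the behaviour itself, one must optimize over memories of every size.

The second law gives a lower bound. Turning a pattern of entropy rate $h_X$ into one of entropy rate $h_Y$ costs at least $h_X-h_Y$ per step, in units of $k_BT\ln2$ [2,5]. Two special cases are well understood. A pattern can be consumed at this cost by a machine that predicts it [3,4]. A pattern can be generated at this cost precisely by machines that retrodict it [4,6]. Garner [2] showed that a *finite* generator can approach the bound for any pattern with finitely many causal states. His delay buffer draws outputs ahead of time, and so holds *oracular* information about its own future. He left open whether the bound is tight for general transductions, and what the general dissipative cost is.

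Later work has approached these questions from two sides. Thompson et al. [7] found the least classical cost for independent inputs, under the restriction that the memory is a function of the observed past. That restriction excludes delay buffers. Fiderer et al. [8] optimized work extraction over the behaviours of an agent whose outputs affect its inputs. They proposed optimizing over the implementations of a prescribed behaviour as a next step.

In this article we carry out the unrestricted classical optimization for all ergodic tasks with finitely many causal states. The obstacle is that a transducer cannot simply run ahead of its tape, because it does not know which inputs will arrive. It must prepare for all of them. What it stores for an extremely unlikely input is paid for whether or not that input occurs.

After fixing the setting (Sec. II), we derive lower bounds that hold for every memory (Sec. III A). We then construct a *branching delay buffer*, a finite and exact machine that meets them in the limit (Sec. III B). This is the main result, and it makes the least cost computable (Sec. III C). For independent inputs left on the tape, we determine when the second law is tight (Sec. III D). We also show that the main result fails if finitely many hidden states are assumed instead (Sec. III E). We close by comparing with the quantum agent of Ref. [7] (Sec. IV).

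## II. Setting

### A. Tasks.

At step $t$ a machine receives a symbol $X_t\in\mathcal X$ and overwrites it with $Y_t\in\mathcal Y$. Both alphabets are finite. We write $Z_t=(X_t,Y_t)$ and take logarithms to base two.

**Definition 1.** A **task** consists of a finite set $\mathcal S$, input probabilities $q(x|s)$, response probabilities $P(y|s,x)$ and an update rule $\delta$. In state $s$, the pair $(x,y)$ occurs with probability $q(x|s)P(y|s,x)$, and the state becomes $\delta(s,x,y)$. The resulting chain on $\mathcal S$ must be irreducible, with stationary law $\pi$. Different states must give different laws of the future $Z_{1:\infty}$.

In other words, the joint pattern $Z$ is ergodic and has finitely many causal states, and the task is its $\varepsilon$-machine [9]. The state $S_t$ is almost surely a function of the past $Z_{\le t}$ [10]. We fill in $P$ and $\delta$ arbitrarily on events of probability zero. Since $q$ depends on the state, the definition allows correlated inputs, forbidden input words and feedback.

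For a word $z=(x_1,y_1)\cdots(x_n,y_n)$, let $s_0=s$ and $s_t=\delta(s_{t-1},x_t,y_t)$. Put $\delta(s,z)=s_n$ and

$$
q_s(z)=\prod_t q(x_t|s_{t-1}),\qquad P_s(z)=\prod_tP(y_t|s_{t-1},x_t),\qquad J_s=q_sP_s .
$$

The word $z$ is *possible* from $s$ if $J_s(z)>0$.

### B. Models and their work cost.

**Definition 2.** A **model** has a standard Borel memory space $\mathcal R$, a transition kernel $\mathsf T$, and a law of $(S_0,R_0)$ that is invariant under the step

$$
X_1\sim q(\cdot|S_0),\qquad (Y_1,R_1)\sim\mathsf T(\cdot|X_1,R_0),\qquad S_1=\delta(S_0,Z_1).
$$

It is **finite** if $\mathcal R$ is finite. It **performs** the task if, for all $s$ and all words $z$,

$$
\Pr(S_0=s,\ Z_{1:|z|}=z)=\pi_sJ_s(z). \tag{1}
$$

The kernel has no access to $S_t$. The memory may hold oracular information about the machine's own responses, but it predicts the next input no better than the past does.

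We use the accounting of Refs. [2,4,8]. Tape and memory states are energetically degenerate, and each step runs at its Landauer limit. In units of $k_BT\ln2$, a finite model then costs $H(R_0X_1)-H(R_1Y_1)$ per step. By stationarity this equals

$$
W=H(X_1|R_0)-H(Y_1|R_1). \tag{2}
$$

We take (2) as the definition of $W$ for infinite memories too. A cheap memory knows much about the next input and little about the last output.

Let $W_{\rm fin}$ be the infimum of (2) over finite models that perform the task. Let $W_{\rm any}\le W_{\rm fin}$ be the infimum over all models that perform it.

### C. Channels.

A *channel* is a function $f\ge0$ on words such that $\sum_yf(z\,(x,y))=f(z)$ for all $z$ and $x$. Its *mass* $|f|$ is its value on the empty word. For every $s$ and $n$,

$$
\sum_{|z|=n}q_s(z)f(z)=|f|. \tag{3}
$$

A memory state $r$ defines a channel $C_r$ of mass one. Here $C_r(z)$ is the probability of giving the outputs of $z$ when fed its inputs.

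A channel is *finite-state* if it is a nonnegative combination of the $C_r$ of some kernel with finitely many states. Such channels are closed under nonnegative combinations, and each $P_s$ is one.

We write $f=_sg$ or $f\le_sg$ if the relation holds on all words with $q_s(z)>0$. Equation (1) says that $S_0\sim\pi$ and $\mathbb E[C_{R_0}|S_0=s]=_sP_s$.

## III. Thermodynamic bounds

### A. A lower bound for every memory.

A random machine can be viewed as a distribution over deterministic ones (see, e.g., Ref. [11]). We use this view and also record the machine's predictions.

Let $\mathcal B_m$ be the finite set of distributions on $\mathcal X$ whose entries are positive multiples of $1/(m+|\mathcal X|)$. Put $\epsilon_m=\log(1+|\mathcal X|/m)$. For any distribution $p$ there is a $b\in\mathcal B_m$ with $b\ge2^{-\epsilon_m}p$: take the numerators $\lfloor mp(x)\rfloor+1$ and add any remainder to one of them.

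A **plan** $F$ is a tree indexed by input words. It assigns an output to each nonempty word, and a forecast in $\mathcal B_m$ to each word. We write $b_F$ for the forecast at the root, $F^w$ for the subtree at $w$, and $F|_k$ for the truncation to depth $k$. The plan's outputs define a deterministic channel $C_F$.

Consider a joint law of a state $S$ and a plan $F$ of depth $k+1$. Draw $X\sim q(\cdot|S)$ and let $Y$ be the plan's output for $X$. Set $S'=\delta(S,X,Y)$ and $F'=F^X$. We impose two linear constraints on the law.

- **Correctness:** $S\sim\pi$, and $\mathbb E[C_F|S=s]=_sP_s$ on words of length at most $k+1$.
- **Stationarity:** $(S',F')$ has the same law as $(S,F|_k)$.

Over all such laws, define

$$
V_{m,k}=\min\Big\{\mathbb E[-\log b_F(X)]-H(Y|F')\Big\}. \tag{4}
$$

Conditional entropy is concave in the joint law, so (4) is a finite convex program.

**Lemma 1.** *The values $V_{m,k}$ are nondecreasing in $k$, and their limit satisfies $V_m\le W_{\rm any}+\epsilon_m$. Some correct and stationary law on infinite plans has objective at most $V_m$.*

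*Proof.* Take a model that performs the task. Write its kernel as $(Y_t,R_t)=\Phi(X_t,R_{t-1},\omega_t)$, with independent uniform seeds $\omega_t$. Choose, measurably, $b_r\in\mathcal B_m$ with $b_r(x)\ge2^{-\epsilon_m}\Pr(X_1=x|R_0=r)$.

Running $\Phi$ from $R_t$ with seeds $\omega_{t+1},\omega_{t+2},\dots$ on every input word defines a plan $F_t$, whose forecasts are given by $b_r$. The law of $(S_0,F_0)$ is correct and stationary, and $F_1=F_0^{X_1}$. Moreover,

$$
\mathbb E[-\log b_{F_0}(X_1)]\le H(X_1|R_0)+\epsilon_m,\qquad
H(Y_1|F_1)\ge H(Y_1|R_1,\omega_{2:\infty})=H(Y_1|R_1).
$$

Truncation preserves the constraints and cannot raise the objective. This proves the first sentence.

Next, extend an optimizer for each $k$ arbitrarily to infinite plans. The space of plans is compact, so a subsequence of these laws converges weakly. Each truncation of the limit is feasible and has objective at most $V_m$. By martingale convergence, the same bound holds without truncation. ∎

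### B. The branching delay buffer.

We now turn the law in Lemma 1 into a finite machine. The machine works in cycles. Each cycle begins with a *nominal state* $\hat s$, which is its estimate of the causal state.

1. **Buffer.** Draw a plan conditioned on $S=\hat s$. Keep its first $K$ levels, label each leaf with a finite-state channel, and forget $\hat s$. Follow the plan for $K$ steps, discarding the branches not taken.
2. **Run-out.** Run the channel at the leaf reached, until a fixed word $\sigma$ is observed.
3. **Recovery.** Obtain a new nominal state.

The direct analogue of Garner's buffer would label each leaf with the causal state reached there. For a generator there is only one leaf, and its label adds little to the preceding $K$ outputs. Here there are $|\mathcal X|^K$ leaves, and a single one may reveal the past. This happens, for example, if some input leaves every state unchanged. Such a leaf cannot be dropped, because the machine must be exact on every allowed input.

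The following lemma supplies labels that reveal almost nothing beyond the infinite plan.

**Lemma 2 (Finite-state decomposition).** *Let $h$ and $i$ range over finite sets, and let $s_h\in\mathcal S$ and $p_h,\ell_{hi}\ge0$. Suppose that arbitrary channels $f_i$ satisfy*

$$
\sum_i\ell_{hi}f_i\le_{s_h}p_hP_{s_h}\quad\text{for all }h. \tag{5}
$$

*For every $\eta>0$ there are finite-state channels $\hat f_i$ and $g_h$, with $|\hat f_i|=\max(|f_i|-\eta,0)$, such that*

$$
\sum_i\ell_{hi}\hat f_i+g_h=_{s_h}p_hP_{s_h}\quad\text{for all }h. \tag{6}
$$

The proof is in Appendix A. In our application, $h$ is a history and the $f_i$ are behaviours that different histories can share. The lemma says that almost all of this sharing can be done with finite memory. Only the small remainder $g_h$ needs to know the history.

**Theorem 1.** *For every task in the sense of Definition 1,*

$$
W_{\rm fin}=W_{\rm any}=\lim_{m\to\infty}\lim_{k\to\infty}V_{m,k}.
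$$

*Proof.* Appendix B shows how to recover the state. Appendix C shows that the branching delay buffer performs the task exactly, and that its parameters can be chosen to give a cost below any number exceeding $V_m$. Together with Lemma 1, this gives

$$
V_m-\epsilon_m\le W_{\rm any}\le W_{\rm fin}\le V_m .
$$

Let $m\to\infty$. ∎

Nor can work be saved by tolerating errors that tend to zero.

**Corollary.** *Suppose a sequence of models satisfies (1) in the limit, for each fixed $s$ and $z$. Then their costs satisfy $\liminf W\ge W_{\rm fin}$.*

*Proof.* Fix $m$ and $k$. The laws built in the proof of Lemma 1 are stationary, and their limit points are correct. The objective in (4) is continuous, so $\liminf W\ge V_{m,k}-\epsilon_m$. Apply Theorem 1. ∎

### C. Computing the least work cost.

**Theorem 2.** *There is an algorithm that takes a task with rational probabilities and a rational $\epsilon>0$, and returns $W_{\rm fin}$ to within $\epsilon$. It also returns a finite model, with algebraic probabilities, that performs the task exactly at cost at most $W_{\rm any}+\epsilon$.*

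*Proof.* Each $V_{m,k}$ is the minimum over a rational polytope of a function with a known modulus of continuity, so it is computable. By Lemma 1 and Theorem 1, the numbers $V_{m,k}-\epsilon_m$ are lower bounds whose supremum is $W_{\rm fin}$.

For upper bounds, fix the memory size. Two hidden Markov models with $a$ and $b$ states agree on all words if they agree on words shorter than $a+b$ [12]. Hence the kernels and invariant laws that perform the task form a semialgebraic set defined over $\mathbb Q$. Its algebraic points are dense and can be enumerated [13], and the cost is continuous on it. Enumerating over all memory sizes therefore gives upper bounds whose infimum is $W_{\rm fin}$.

Run both enumerations with increasing numerical precision. Stop when a certified upper bound and a certified lower bound differ by less than $\epsilon$. ∎

### D. When is the second law tight?

Call a task **non-erasing** if $X_t$ is a function of $Y_t$. Thus the input remains on the tape beside the response. With independent, identically distributed (i.i.d.) inputs, this is the setting of Ref. [7].

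Define the *retrodictive state*

$$
\Lambda_t=\Pr(S_t=\cdot\,|Z_{>t}).
$$

It summarizes everything the future reveals about the past. It may take infinitely many values.

**Theorem 3.** *Consider a non-erasing task with i.i.d. inputs, so that $q(x|s)=q(x)>0$. Then*

$$
W_{\rm fin}=h_X-h_Y\quad\Longleftrightarrow\quad X_1\text{ is independent of }\Lambda_0 .
$$

*For rational probabilities, this condition is decidable.*

The bound is therefore tight exactly when the choice of the next input has no effect on the distribution of what will be learned about the past.

*Proof.* We may identify $Y_t$ with $Z_t$. Extend any model that performs the task to two-sided time. Since the inputs are i.i.d., $R_t$ shields everything up to time $t$ from everything after it. Using $h_Y=H(Z_1|Z_{>1})$, we obtain

$$
W-(h_X-h_Y)=I(Z_1;R_1|Z_{>1})\ge0. \tag{7}
$$

Suppose the bound is tight. For i.i.d. inputs, the proof of Lemma 1 works with the single forecast $q$ and no rounding loss. The resulting infinite plan is itself the memory of a model, and for this model (7) vanishes. The chain rule and shielding give

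$$
I(Z_{-n:0};R_0|Z_{>0})=\sum_{t=-n}^0I(Z_t;R_0|Z_{>t})\le\sum_{t=-n}^0I(Z_t;R_t|Z_{>t})=0 .
$$

Since $S_0$ is a function of the past, it follows that

$$
\Lambda_0=\Pr(S_0=\cdot\,|R_0,Z_{>0})=\Pr(S_0=\cdot\,|R_0).
$$

Thus $\Lambda_0$ is a function of $R_0$, which is independent of $X_1$.

Conversely, suppose $X_1$ is independent of $\Lambda_0$. In the task's stationary process, the conditional law of $(S_{\le t},Z_{\le t})$ given $Z_{>t}$ depends only on $\Lambda_t$. In particular, $\Lambda_{t-1}$ is a function of $(Z_t,\Lambda_t)$. So the law of $(Z_{t+1},\Lambda_{t+1})$ given $(S_{\le t},Z_{\le t},\Lambda_{\le t})$ depends only on $\Lambda_t$.

By independence, this law factors as $q(x)\mathsf T(\cdot|x,\Lambda_t)$. Hence $R_t=\Lambda_t$ is a model that performs the task, and (7) vanishes for it. Theorem 1 transfers this cost to finite models. Decidability is proved in Appendix D. ∎

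With a one-letter input alphabet the condition is automatic. This recovers Garner's theorem that finite generators approach zero dissipation [2].

### E. Hidden states are not enough.

One might expect Theorem 1 to hold for every behaviour that some finite machine can produce. To test this, specify a joint pattern by a finite machine running in its stationary regime on fair coin flips. Such a pattern has finitely many hidden states, but may have infinitely many causal states. Define $W_{\rm fin}$ and $W_{\rm any}$ by (2), over stationary machines that produce the same pattern from fair coin flips.

**Theorem 4.** *For every $\epsilon>0$ there is such a pattern, with binary input and output, for which $W_{\rm any}=0$ and $W_{\rm fin}\ge1-\epsilon$. The value zero is attained by a countable memory of finite entropy.*

The proof, in Appendix E, is nonconstructive. Every machine in this setting has $0\le W\le1$, so the gap is as large as possible up to $\epsilon$.

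## IV. Discussion

### A. The cost of responding online.

Thompson et al. [7] study an agent that is asked one of two yes/no questions, chosen uniformly at each step. If the previous question is repeated, the agent must repeat its answer. Otherwise it must answer at random. The question stays on the tape, so $h_X=1$ and $h_Y=3/2$.

Among classical memories that are functions of the past, they find a least dissipation $W-(h_X-h_Y)$ of $3/2$. Their qubit agent dissipates $1/2$.

The unrestricted classical optimum is also $1/2$. In any model, the last answer is determined by $X_1$ and $R_1$, because the question might be repeated. Thus $H(Y_1|R_1)\le1$, and the dissipation is at least $1/2$. For equality, store a fair-coin answer to each question in advance. After answering one question, redraw the answer to the other. This four-state memory is Spekkens' toy bit [14]. It is independent of the last question, so $H(Y_1|R_1)=1$.

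The entropy-rate bound is therefore not always tight. In this example, oracular classical memory also matches the qubit agent, so the choice of classical benchmark matters. Theorem 2 provides a benchmark that covers every classical memory.

### B. Conclusion and outlook

For an ergodic task with finitely many causal states, exact finite machines approach the least Landauer cost of any classical memory. For rational tasks, that cost can be computed. No mixing assumption or exactly synchronizing word is needed, and the environment may respond to the machine.

Several questions remain. We have no useful bound on the running time in Theorem 2, or on the memory needed for a given accuracy. We do not claim that a finite model attains the infimum. Theorem 3 does not cover erased or correlated inputs. Finally, our lower bound assigns responses to all inputs at once, so it does not apply to quantum memories.

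## Appendix A: Finite-state decompositions

We use *end components*, a standard tool for Markov decision processes. References [15,16] collapse uninformative end components in order to approximate reachability probabilities, and Ref. [16] does so under the same deterministic-update property that we assume. Here the goal is an exact simultaneous decomposition of several channels.

*Proof of Lemma 2.* We use induction on the number $N$ of indices $h$. An index $i$ with $\ell_{hi}=0$ for all $h$ is unconstrained and can be set aside. This settles $N=0$. Now fix $\ell$ with at least one column and no zero column, and let $\lambda$ be its least positive entry.

Call $\mathbf s=(s_h)$ a *configuration*, and write $\mathbf p=(p_h)$. A vector $v$ of masses is *feasible* at $(\mathbf s,\mathbf p)$ if channels with these masses satisfy (5). It is *finitely feasible* if finite-state channels with these masses satisfy (6) for some finite-state $g_h$.

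Decreasing a coordinate preserves finite feasibility: scale down $\hat f_i$ and add the removed part, times $\ell_{hi}$, to each $g_h$.

Let $\Delta(\mathbf s,\mathbf p)$ be the infimum of those $\eta\ge0$ for which $(v-\eta)_+$ is finitely feasible whenever $v$ is feasible. Here $(v-\eta)_+$ has coordinates $\max(v_i-\eta,0)$. We must show that $\Delta=0$.

**Step 1: a first bound.** Fix $h$. If $\ell_{hi}>0$, feasibility gives $v_i\le p_h/\lambda$. Replace all these channels by zero, take $g_h=p_hP_{s_h}$, and apply the induction hypothesis to the other $N-1$ constraints. This shows

$$
\Delta(\mathbf s,\mathbf p)\le\lambda^{-1}\min_hp_h\le\lambda^{-1}\prod_hp_h^{1/N}.
$$

Hence there is a least finite $c(\mathbf s)\ge0$ such that

$$
\Delta(\mathbf s,\mathbf p)\le c(\mathbf s)\prod_hp_h^{1/N}\quad\text{for all }\mathbf p. \tag{A1}
$$

**Step 2: classes of configurations.** A *move* is a pair $(\mathbf s,x)$, with source $\mathbf s$. It is *allowed* if $q(x|s_h)>0$ for all $h$. It is *silent* if it is allowed and $P(\cdot|s_h,x)$ is the same for all $h$. The *successors* of a silent move are the configurations $(\delta(s_h,x,y))_h$, for outputs $y$ of positive probability.

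An *end component* is a nonempty set of silent moves with two properties. Every successor of one of its moves is the source of one of its moves. Its moves also connect each of its sources to every other.

Two end components that share a source have a union that is again an end component. The configurations therefore split into *classes*: the source sets of the maximal end components, and the remaining singletons. A move is *idle* if it lies in an end component. Every other move is an *exit* of its source's class.

We claim that if $v$ is feasible at $(\mathbf s,\mathbf p)$, then it is feasible at $(\mathbf s',\mathbf p)$ for every $\mathbf s'$ in the same class.

At each configuration of the class other than $\mathbf s'$, choose an idle move that begins a shortest idle path to $\mathbf s'$. This strategy reaches $\mathbf s'$ almost surely. Let $U$ be the set of words on which it first does so. Along these words $P_{s_h}(u)=a(u)$ does not depend on $h$, and $\sum_{u\in U}a(u)=1$. Define

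$$
f_i'(z)=\sum_{u\in U}f_i(uz).
$$

These are channels. Summing (5) over $u$ shows that they satisfy (5) at $(\mathbf s',\mathbf p)$.

To check their masses, choose $h$ with $\ell_{hi}>0$. The $f_i$-weight of the strategy's unfinished words of length $n$ is at most $p_h/\lambda$ times their probability, which tends to zero. So $|f_i'|=|f_i|$, proving the claim.

**Step 3: a recursion.** Fix $(\mathbf s,\mathbf p)$. Each exit $e=(\mathbf s',x)$ of the class of $\mathbf s$, and each output $y$, defines a successor problem:

$$
s_h^{ey}=\delta(s_h',x,y),\qquad p_h^{ey}=p_hP(y|s_h',x).
$$

In it we retain only those $h$ with $q(x|s_h')>0$. Let $\Delta^{ey}$ be its value of $\Delta$. If $e$ is not allowed, then $\Delta^{ey}=0$ by induction. We show that

$$
\Delta(\mathbf s,\mathbf p)\le\max_e\sum_y\Delta^{ey}, \tag{A2}
$$

where an empty maximum is zero.

Let $v$ be feasible, let $\eta$ exceed the right side, and put $\hat v=(v-\eta)_+$. Fix an exit $e=(\mathbf s',x)$. The channels $z\mapsto f_i'((x,y)z)$ from Step 2 split $v$ as $\sum_yv^{ey}$, with each term feasible in its successor problem.

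Choose $\eta_y>\Delta^{ey}$ with $\sum_y\eta_y\le\eta$. Then $\sum_y(v^{ey}-\eta_y)_+\ge\hat v$. After decreasing coordinates, we can write $\hat v$ as a sum over $y$ of finitely feasible vectors. Let $\hat f_i^{ey}$ and $g_h^{ey}$ be their witnesses. Their masses satisfy

$$
\sum_y|\hat f_i^{ey}|=\hat v_i,\qquad \sum_y|g_h^{ey}|=p_h-\sum_i\ell_{hi}\hat v_i\ge0. \tag{A3}
$$

For each $h$ that was not retained, choose any finite-state $g_h^{ey}$ satisfying (A3). The totals in (A3) do not depend on $e$.

We now glue these channels. Suppose finite-state channels $\phi^{ey}$ have $\sum_y|\phi^{ey}|=M$ for every $e$. Build a channel of mass $M$ by the following machine, or take the zero channel if $M=0$.

- Start at $\mathbf s$ and track the configuration, answering idle moves with their common response law.
- At the first exit $e$, output $y$ with probability $|\phi^{ey}|/M$, and continue with the normalized channel $\phi^{ey}$.

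The result is finite-state. It equals $Ma(u)$ on an idle word $u$ with common response probability $a(u)$. It equals $a(u)\phi^{ey}(z)$ on a word $u(x,y)z$ whose first exit is $e$.

Apply this construction to each family $\hat f_i^{ey}$ and $g_h^{ey}$, with the masses given by (A3). The two formulas just stated give (6) on every word with $q_{s_h}>0$. So $\hat v$ is finitely feasible, proving (A2).

**Step 4: a maximum principle.** For an allowed exit $e=(\mathbf s',x)$, put $\beta_{ey}=\prod_hP(y|s_h',x)^{1/N}$. Equations (A1) and (A2) give

$$
c(\mathbf s)\le\max_{e\text{ allowed}}\sum_y\beta_{ey}\,c(\mathbf s^{ey}).
$$

By the arithmetic–geometric mean inequality, $\sum_y\beta_{ey}\le1$, with equality only if $e$ is silent.

Suppose that $\max c>0$. Then every class containing a maximizer has a silent exit whose successors are all maximizers. Choose one such exit for each of these classes. The chosen exits define a finite directed graph on the classes, in which every vertex has an outgoing edge.

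Take a strongly connected component of this graph that no edge leaves. Its chosen exits, together with the idle moves of its classes, form an end component. But an exit lies in no end component. This contradiction shows that $c=0$, and hence $\Delta=0$. ∎

## Appendix B: Recovering the causal state

Call two states **twins** if the same words are possible from both and their channels agree on those words. Twins remain twins after any possible word, although they may have different input probabilities.

Suppose $\hat s$ is a twin of $s$ and $f=_{\hat s}P_{\hat s}$. Then $f=_sP_s$. Indeed, the equality holds on possible words, and these exhaust the mass in (3). A machine can therefore respond exactly using any twin of the true state.

The next lemma adapts the synchronization results of Ref. [10].

**Lemma 3.** *There is a nonempty word $\sigma$ such that $A=\{\delta(s,\sigma):J_s(\sigma)>0\}$ is nonempty and has the following properties.*

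*(a) Maximum likelihood identifies a starting state in $A$ from the next $L$ symbols, with error probability tending to zero as $L\to\infty$. This also holds within any subset of $A$ containing the true state.*

*(b) Let $s,s'\in A$. If a channel $f$ of positive mass satisfies $f\le_sP_s$ and $f\le_{s'}P_{s'}$, then $s$ and $s'$ are twins.*

*Proof.* Choose $\sigma$ so that $A$ is nonempty and as small as possible. By minimality, any word $z$ that is possible from one state of $A$ is possible from all of them, and $\delta(\cdot,z)$ is injective on $A$.

Fix distinct $s,s'\in A$. Call a pair *reachable* if it equals $(\delta(s,z),\delta(s',z))$ for such a word $z$.

(a) Every reachable pair $(t,t')$ consists of distinct states. There are finitely many pairs, so some $n_0$ and $\rho<1$ satisfy $\sum_{|z|=n_0}\sqrt{J_t(z)J_{t'}(z)}\le\rho$ for all of them. Iterating gives

$$
\sum_{|z|=L}\sqrt{J_s(z)J_{s'}(z)}\le\rho^{\lfloor L/n_0\rfloor}.
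$$

This sum bounds the probability, under $s$, that $s'$ has at least as large a likelihood. A union bound proves (a).

(b) Every reachable pair can return to $(s,s')$. To see this, use irreducibility to extend $z$ to a possible word ending in $\sigma$. That word permutes $A$, so some power of it acts as the identity.

Suppose $s$ and $s'$ are not twins. Then some reachable pair $(t,t')$ satisfies

$$
\sum_{x,y}q(x|t)\sqrt{P(y|t,x)P(y|t',x)}<1 .
$$

This quantity is at most one for every pair, and every reachable pair can reach this particular one. Iterating as in (a) gives

$$
B_n:=\sum_{|z|=n}q_s(z)\sqrt{P_s(z)P_{s'}(z)}\longrightarrow0 .
$$

A word with $q_s(z)f(z)>0$ is possible from $s$, and hence from $s'$. On such words $f\le\sqrt{P_sP_{s'}}$. Equation (3) then gives $|f|\le B_n$ for every $n$, a contradiction. ∎

## Appendix C: Analysis of the branching delay buffer

Fix $m$. Iterating the step from the infinite-plan law of Lemma 1 gives a stationary process $(S_t,F_t,Z_t)$, which we call the *ideal process*. Fix $0<\gamma<1/4$ and $K\ge1$, and set $\eta=\gamma/(2|\mathcal X|^K)$.

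### 1. The leaf labels

Let the *histories* $h=(s,z)$ be the values of $(S_0,Z_{1:K})$ that have positive probability, and put $s_h=\delta(s,z)$. Let $\mu$ be the law of $F_K$, and $\mu_h$ its conditional law given $h$. Correctness implies

$$
\int C_F\,d\mu_h=_{s_h}P_{s_h}.
$$

The finitely many densities $d\mu_h/d\mu$ are bounded. So we can partition the space of plans into finitely many cells $i$, with $\mu(i)>0$, on each of which every density varies by at most $\eta$ outside a null set. Put

$$
f_i=\mathbb E_\mu[C_F\,|\,i],\qquad \ell_{hi}=\mu(i)\operatorname*{ess\,inf}_{F\in i}\frac{d\mu_h}{d\mu}.
$$

Then $\ell_{hi}\le\mu_h(i)$ and $\sum_i\ell_{hi}\ge1-\eta$, and (5) holds with $p_h=1$. Lemma 2 supplies finite-state channels satisfying (6), with $|\hat f_i|=1-\eta$ and therefore $|g_h|\le2\eta$.

To load the buffer from $\hat s$, draw $F$ from the law of $F_0$ given $S_0=\hat s$. For each $w\in\mathcal X^K$, let $z_w$ be the input–output word that $F$ prescribes along $w$, and let $i$ be the cell of $F^w$.

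- If $h=(\hat s,z_w)$ is a history, give the leaf the *ordinary* label $i$ with probability $(1-\eta)\ell_{hi}/\mu_h(i)$. Otherwise give it the *exceptional* label $h$.
- If $(\hat s,z_w)$ is not a history, give the leaf the ordinary label $i$.

The labels $i$ and $h$ name the normalized channels $\hat f_i$ and $g_h$. Only the labelled tree of depth $K$ is stored, so loading is a draw from a finite distribution.

In the ideal process, $\Pr(Z_{1:K}=z|S_0=s,F_0)=q_s(z)C_{F_0}(z)$. Hence, conditional on $(\hat s,z_w)=h$, the subtree $F^w$ has law $\mu_h$. The leaf then has label $i$ with probability $(1-\eta)\ell_{hi}$, and label $h$ with probability $|g_h|$. This has two consequences.

- By (6), the buffer followed by an unlimited run-out has a channel $f$ with $f=_{\hat s}P_{\hat s}$.
- The probability that any leaf is exceptional is at most $2\eta|\mathcal X|^K=\gamma$.

### 2. Closing the cycle

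Suppose the cycle begins with $\hat s$ a twin of the true state. Then the buffer and run-out produce exactly the required statistics. Stop the run-out when $\sigma$ has first appeared in full within it. Detecting this takes finite memory.

The true state $s'$ now lies in $A$. Let $r$ be the current state of the finite machine named by the leaf. Condition on the initial true and nominal states and on the word observed in this cycle. The average of $C_r$ is then $=_{s'}P_{s'}$. So every $r$ that can occur satisfies $\theta C_r\le_{s'}P_{s'}$ for some $\theta>0$.

For each $r$, fix in advance a state of $A$ with this property, if one exists. By Lemma 3(b), that state is a twin of $s'$. The machine adopts it as its nominal state.

During recovery, the machine responds according to $P$ at its nominal state and updates that state by $\delta$. Recovery has two parts.

1. Record $L\ge1$ symbols. Among the twins in $A$ of the adopted state, select one of maximum likelihood. Advance it through the recorded word and make it the nominal state. By Lemma 3(a), we can choose $L=L(\gamma)$ so that this is the true state with probability at least $1-\gamma$. It is always a twin of the true state.
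2. Draw an independent target from $\pi$. Continue until the nominal state equals the target, and then reload the buffer.

Each cycle thus starts with $\hat s\sim\pi$. This state is always a twin of the true state, and differs from it with probability at most $\gamma$.

By irreducibility, the mean total duration of run-out and recovery is at most a constant $\tau(\gamma)$. This constant does not depend on $K$ or on the leaf machines, because the waiting times are determined by the task's own statistics.

Condition on the initial state, the observed symbols, and the nominal states and targets chosen so far. In every stage, the next response then has law $P(\cdot|S_t,X_{t+1})$. Started from $S_0=\hat s\sim\pi$, the machine therefore satisfies (1) at every time origin.

The Cesàro limit of the laws of $(S_t,R_t)$ is invariant and also satisfies (1). This gives a finite model that performs the task exactly. Its memory includes the current stage and the position in the buffer.

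### 3. The cost

The pairs of true and nominal states at the starts of cycles form a finite Markov chain. It has one recurrent class, since every diagonal pair can be reached in one cycle. By the renewal–reward theorem, each buffer step occupies a fraction $1/(K+\bar\tau)$ of the time, where $\bar\tau\le\tau(\gamma)$.

Couple the buffer stage of a stationary cycle to the ideal process. Except with probability $2\gamma$, the nominal state is correct and all labels are ordinary. On that event, the symbols agree with the ideal ones, and the memory $M_t$ after buffer step $t$ equals $F_t|_{K-t}$ with its leaves labelled by their cells. This last object is a function of $F_t$.

Suppose two pairs $(Y,M)$ and $(\tilde Y,\tilde M)$ agree except with probability at most $2\gamma\le1/2$. Conditioning on the indicator of agreement gives

$$
H(Y|M)\ge H(\tilde Y|\tilde M)-H_2(2\gamma)-2\gamma\log|\mathcal Y|,
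$$

where $H_2$ is the binary entropy. We apply this to each buffer step. On all other steps we bound the conditional output entropy below by zero.

The term $H(X_1|R_0)$ is at most the mean logarithmic loss of any forecast computed from $R_0$. Use the stored forecast on buffer steps, where the loss never exceeds $\log(m+|\mathcal X|)$. Use the uniform forecast on all other steps. Altogether,

$$
W\le\frac{K}{K+\bar\tau}\Big[V_m+H_2(2\gamma)+2\gamma\log\big(|\mathcal Y|(m+|\mathcal X|)\big)\Big]+\frac{\bar\tau}{K+\bar\tau}\log|\mathcal X| .
$$

Letting $K\to\infty$ and then $\gamma\to0$ gives $W_{\rm fin}\le V_m$. This completes the proof of Theorem 1. ∎

## Appendix D: Deciding tightness

We use Hellinger transforms [17]. Take a nonempty $B\subseteq\mathcal S$ and positive weights $(\alpha_s)_{s\in B}$ summing to one. Set

$$
M_x^B(\alpha)=\mathbb E\Big[\prod_{s\in B}(\Lambda_0(s)/\pi_s)^{\alpha_s}\,\Big|\,X_1=x\Big].
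$$

These functions determine the conditional law of $\Lambda_0$. For $B=\mathcal S$, the function is the Laplace transform, on an open set, of the law of the log-ratios weighted by one coordinate. It therefore determines the law in the interior of the simplex. Subtracting known contributions and descending through the faces determines the rest. So we must decide whether every $M_x^B$ is independent of $x$.

For $\mathbf t\in\mathcal S^B$, define

$$
\varphi(\mathbf t)=\lim_{n\to\infty}\sum_{|z|=n}\prod_{s\in B}J_{t_s}(z)^{\alpha_s},\qquad
(G_x\varphi)(\mathbf t)=\sum_y\Big(\prod_{s\in B}P(y|t_s,x)^{\alpha_s}\Big)\varphi(\delta(\mathbf t,x,y)).
$$

Here $\delta$ acts coordinatewise. The limit exists because the sums are nonincreasing. Bayes' rule and bounded martingale convergence show that $M_x^B(\alpha)$ is the value of $G_x\varphi$ at the tuple with $t_s=s$.

The function $\varphi$ solves $\varphi=\sum_xq(x)G_x\varphi$ and equals one on constant tuples. From any nonconstant tuple, the total weight after sufficiently many steps is strictly below one, because distinct states have distinct futures. The matrix restricted to nonconstant tuples thus has spectral radius below one, and the solution is unique.

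By Cramer's rule, $M_x^B-M_{x'}^B$ is a quotient with nonvanishing denominator. Its numerator is a computable finite sum

$$
\sum_jc_j\prod_{s\in B}a_{js}^{\alpha_s},
$$

with rational $c_j$ and positive rational $a_{js}$. Eliminate one weight using $\sum_s\alpha_s=1$, and collect terms that have the same vector of bases. Distinct exponentials are linearly independent on any open set. So the numerator vanishes identically exactly when all the collected rational coefficients vanish, which is a finite test. ∎

## Appendix E: A gap between finite and infinite memory

We use the following theorem [18]. Fix $0<\xi<1/2$. Suppose a probabilistic finite automaton with rational probabilities, and with acceptance probability $p(w)$, is promised to satisfy one of two conditions:

- **low:** $p(w)\le\xi$ for every word $w$;
- **high:** $p(w)\ge1-\xi$ for some word $w$.

Then no algorithm decides which condition holds. By coding the letters, we may assume a binary alphabet.

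*Proof of Theorem 4.* We may take $\epsilon<1$ rational. Let $n=2^d$ be large and put $\xi=1/n$. Given an automaton, consider the finite machine that repeats the following round. Its use of a masking bit resembles parity-oblivious multiplexing [19].

1. Read a key bit $\kappa$ and write a fair bit.
2. Read bits $u_1,\dots,u_{n-1}$ and leave them unchanged. Put $u_0=0$.
3. Read one bit and flip it.
4. Read a $d$-bit index $j$, and then a word $w$ encoded as $1w_11w_2\cdots0$. Write fair bits throughout, and run the automaton on $w$.
5. Overwrite one more bit. Write $\kappa\oplus u_j$ if the automaton accepts, and a fair bit otherwise.

A round has mean length $n+d+5$. The fraction of steps outside item 2 is $\theta=(d+6)/(n+d+5)$.

*The low case.* At the start of each round, draw $j^*$ uniformly from $\{0,\dots,n-1\}$. Keep a single data bit, initially $\kappa$, and replace it by $\kappa\oplus u_{j^*}$ when $u_{j^*}$ arrives. Also store $j^*$, the position in the round, $j$ and $w$.

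In item 5, if $j=j^*$, output the data bit with probability $np(w)\le1$. In all other cases output a fair bit. Then clear the memory.

This reproduces the pattern exactly. The memory is countable and has finite entropy, since $|w|$ is geometrically distributed. Every output is a fair bit independent of the memory that follows it. In particular, $u_{j^*}$ is masked by $\kappa$. Hence $W=0$.

*The high case.* Take any machine that produces the pattern, and let $F_1$ be its plan as constructed in Lemma 1. Then $H(Y_1|R_1)\le H(Y_1|F_1)$.

The position in the round is almost surely determined by the past. Indeed, on a long run of zero inputs the rounds have length $n+d+3$, and item 3 writes a 1. If the last $n+d+3$ outputs contain only one 1, the position is fixed. This event has positive probability, so it has almost surely occurred. Afterwards the inputs determine the position.

Suppose time 1 is the $i$th step of item 2, so that $Y_1=u_i$. Conditional on the past, the mean of $C_{F_1}$ is the prescribed continuation. Along the all-zero branch of $F_1$, the first output 1 occurs after $n-i$ steps, which reveals $i$.

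Fix $w$ with $p(w)\ge1-1/n$. Read the answers on the two continuations that ask $(0,w)$ and $(i,w)$. Each differs from $\kappa\oplus u_j$ with probability at most $1/(2n)$. Their sum modulo two therefore equals $u_i$, except with probability at most $1/n$.

Applied at an arbitrary time, this decoder recovers $Y_1$ from $F_1$ with error probability at most $\theta+1/n$. For large $n$, Fano's inequality gives

$$
W\ge1-H_2(\theta+1/n)\ge1-\epsilon .
$$

*The gap.* Suppose that every low automaton gave $W_{\rm fin}<1-\epsilon$. Search in parallel for a word with $p(w)>1/2$ and, as in Theorem 2, for an exact finite machine of cost below $1-\epsilon$. In the high case only the first search succeeds. In the low case only the second succeeds. This would decide the promise problem.

Some low automaton therefore has $W_{\rm fin}\ge1-\epsilon$, while its $W_{\rm any}$ is zero. ∎
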